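# Learning Under Every Prior Implies Learning Without One

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distribution-free learning with prior information, both the algorithm and the sample size may be tailored to a prior on the target function. We ask what follows if a class is learnable in this sense under every prior. For any Borel class of [0, 1]-valued functions, we prove that a single algorithm, which is given no prior, then learns every target nonuniformly. Rates of convergence are preserved as well, down to order 1/t. For concept classes the conclusion is structural: a Borel class that is not a countable union of classes of finite VC-dimension carries a prior under which no algorithm beats guessing, at any sample size. These results come from a covering theorem for Polish spaces. That theorem also shows that an analytic graph has a countable coloring whenever it has a measurable countable coloring for each probability measure. Examples show that the Borel assumption cannot be dropped, and that the prior-free algorithm cannot always be chosen Borel.**

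***Index Terms*—Bayesian learning, chromatic number, minimax theorem, nonuniform learnability, VC-dimension.**

## I. Introduction and Problem Definition

### A. Two Relaxations of PAC Learnability

Let $X$ be a standard Borel space, and let $F$ be a Polish space whose points $g$ name functions from $X$ to $[0,1]$. Different points may name the same function. We call $F$ a *Borel class* if $(g,x)\mapsto g(x)$ is Borel, and a *concept class* if all its functions are binary. A *prior* is a Borel probability $Q$ on $F$. The term "$Q$-measurable" refers to the completion of $Q$. We write $[n]=\{1,\dots,n\}$.

An *algorithm* $a$ is any sequence of maps $a_t:(X\times[0,1])^t\to[0,1]^X$. Applied to the data $(x_1,g(x_1)),\dots,(x_t,g(x_t))$, it returns a hypothesis $h_t$, which need not belong to $F$. When the inputs are i.i.d. with law $P$, its expected error is

$$e_t(a,g,P):=\int |h_t(x_{t+1})-g(x_{t+1})|\,dP^{t+1}. \tag{1}$$

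This is a finite sum if $P$ has finite support. The *risk* at the target $g$ is

$$R_t(a,g):=\sup\{e_t(a,g,P): P \text{ has finite support}\}.$$

Lemma 1 below shows that $R_t$ also bounds the error for every other $P$ for which (1) is defined.

Distribution-free (d.f.) probably approximately correct (PAC) learning asks that $R_t(a,g)\to0$ uniformly in $g$. This uniformity can be relaxed by treating the targets one at a time, or by averaging over them.

*Definition 1 (Nonuniform Learnability, [4]):* The class $F$ is *nonuniformly learnable* if some algorithm satisfies $R_t(a,g)\to0$ for every $g\in F$. □

*Definition 2 (Learnability With Prior Information, [6]):* The class $F$ is *d.f. learnable with prior information (w.p.i.) under $Q$* if some algorithm satisfies

$$\lim_{t\to\infty}\int^* R_t(a,g)\,Q(dg)=0. \tag{2}$$

Here $\int^*$ is the infimum of the integrals of Borel majorants. □

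Campi and Vidyasagar [6] phrase the second notion in terms of kernels $g\mapsto P(g)$, so that the input law may depend on the target. They require the error to vanish in probability, uniformly over kernels. Since errors are bounded, convergence in mean is an equivalent requirement. Call an algorithm *Borel* if $h_t(x)$ is a Borel function of the data and $x$. The next lemma shows that for such algorithms their requirement is exactly (2).

*Lemma 1:* Let $F$ be a Borel class.

1. For any algorithm, $e_t(a,g,P)\le R_t(a,g)$ whenever the integrand in (1) is $P^{t+1}$-measurable.
2. For a Borel algorithm, the sets $\{g:R_t(a,g)>c\}$ are analytic, and the supremum of $\int e_t(a,g,P(g))\,Q(dg)$ over Borel kernels equals $\int R_t(a,g)\,Q(dg)$.

*Proof:* Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Then $e_t(a,g,P_n)\le R_t(a,g)$. In the sum defining the left side, retain only the terms that involve $t+1$ different draws, and take expectations. This gives

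$$\frac{n(n-1)\cdots(n-t)}{n^{t+1}}\,e_t(a,g,P)\le R_t(a,g).$$

Letting $n\to\infty$ proves 1).

For 2), represent a finitely supported $P$ by its atoms and weights. The set $\{(g,P):e_t(a,g,P)>c\}$ is Borel, and its projection is $\{R_t>c\}$. Apply the Jankov–von Neumann selection theorem [10, Th. 18.1] for $c=0,1/m,\dots,1$. This yields a $Q$-measurable choice $P(g)$ with $e_t(a,g,P(g))\ge R_t(a,g)-1/m$, which becomes Borel after a change on a null set. The opposite inequality follows from 1). □

### B. Summary of Known Results

Under the customary measurability conventions, Benedek and Itai [4] showed that the nonuniformly learnable concept classes are the countable unions of classes of finite VC-dimension. The role of those conventions is discussed in [18]. Hanneke, Moran, and Thiessen [8] showed that all such classes admit the rate $1/t$, with a constant depending on the target. For a single class of finite dimension we use the one-inclusion bound.

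*Lemma 2 [9]:* If a concept class $S$ has VC-dimension at most $d$, some algorithm satisfies $R_t(a,c)\le 2d/(t+1)$ for all $c\in S$ and all $t$.

For a fixed prior, [6] introduces d.f. dispersability and proves that it suffices for learnability w.p.i. For concept classes it is also necessary, provided every family $\{P(g)\}$ is admitted as a kernel. The proof of necessity [6, Th. 9] extracts subclasses of finite VC-dimension whose prior probabilities approach one. These subclasses depend on the prior, and nothing is asserted about the targets they miss.

An analogous issue arises in the theory of consistent estimation. There, statements that hold almost everywhere for each prior need not combine into a Borel procedure that works everywhere; see Blackwell [5] and Mauldin, Preiss, and von Weizsäcker [14].

### C. Learnability Under Every Prior

In [6], prior information is proposed as an alternative to nonuniform learning. This suggests a question. *If a class is d.f. learnable w.p.i. under every prior, must it be nonuniformly learnable?*

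The ordinary minimax theorem does not settle the matter, because it concerns one sample size at a time. For example, the finite subsets of $\mathbb N$ have minimax risk $1/2$ for every $t$, yet they are learnable under every prior. Mixing finitely supported hard priors for $t=1,2,\dots$ does not help, since every countably supported prior is learnable. We need one nonatomic prior that is hard for all $t$, and we must build it knowing only that the class has no countable decomposition into learnable parts.

We answer the question affirmatively for all Borel classes.

1. A Borel concept class that is not a countable union of classes of finite VC-dimension has a prior under which the average risk is at least $1/2$, for every algorithm and every $t$ (Theorem 2).
2. For a Borel function class, any accuracy attainable on average under each prior is attained asymptotically at every target by one algorithm (Theorem 3).
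3. Any rate $t^{-\alpha}$, $0<\alpha\le1$, that is attainable with positive probability under each prior is attained at every target by one algorithm (Theorem 4).

We know of no earlier form of these implications. The proofs use the axiom of choice, and the algorithms they produce need not be Borel. Their guarantees hold for every discrete $P$, and for every other $P$ for which (1) is defined. Example 1 shows that the answer becomes negative if a Borel algorithm is demanded.

Section II proves the covering theorem on which the results depend. Sections III and IV apply it to concept classes and to function classes. Section V gives three examples that delimit the results, and Section VI concludes.

## II. A Covering Theorem

Throughout this section $\Theta$ is a Polish space. The families below will later consist of the finite sets of targets that can be learned within a prescribed bound.

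*Definition 3 (Coanalytic Family):* A nonempty family $\mathcal A$ of finite subsets of $\Theta$ is a *coanalytic family* if it is closed under taking subsets and, for each $k$, the set

$$\{(\theta_1,\dots,\theta_k):\{\theta_1,\dots,\theta_k\}\notin\mathcal A\}$$

is analytic. □

*Definition 4 ($\mathcal A$-Sets and Hard Lists):* Let $0<\delta<1$.

1. A set $S\subseteq\Theta$ is an *$\mathcal A$-set* if all its finite subsets belong to $\mathcal A$.
2. It is an *$(\mathcal A,\delta)$-set* if, for every finitely supported probability $\nu$ on $S$, some $A\in\mathcal A$ has $\nu(A)\ge1-\delta$.
3. A list $(\theta_1,\dots,\theta_L)$, with repetitions allowed, is *$(\mathcal A,\delta)$-hard* if $|\{l:\theta_l\in A\}|<(1-\delta)L$ for every $A\in\mathcal A$. □

No measurability is required of $S$. A set is an $(\mathcal A,\delta)$-set if and only if all its finite subsets are. The condition is a form of Kelley's intersection number [12].

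A list is hard exactly when $\{\theta_l:l\in J\}\notin\mathcal A$ for every $J\subseteq[L]$ with $|J|\ge(1-\delta)L$. Hence the hard lists of a given length form an analytic set.

*Theorem 1:* Let $\mathcal A_1,\mathcal A_2,\dots$ be coanalytic families, and let $0<\delta_n<1$. At least one of the following holds.

a) $\Theta$ is a countable union of sets, each of which is an $(\mathcal A_n,\delta_n)$-set for some $n$.

b) There is a Borel probability $Q$ on $\Theta$ such that, for every $n$, every $Q$-measurable $\mathcal A_n$-set is null.

The proof refines large sets of finite approximations. This scheme is borrowed from proofs of the Kechris–Solecki–Todorcevic dichotomy [11], in the form developed by B. Miller and A. Bernshteyn; see [15, Sec. 16] for an exposition. In that dichotomy each step creates an obstruction at a single coordinate of the approximation. This suffices for Baire category, but not for measure. The additional ingredient here is the next lemma, which creates obstructions at all coordinates simultaneously.

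*Lemma 3:* Let $I$ be finite and $B\subseteq\Theta^I$. At least one of the following holds.

1. There are $(\mathcal A,\delta)$-sets $S_i$, $i\in I$, such that every $b\in B$ has $b_i\in S_i$ for some $i$.
2. There are $b^1,\dots,b^L\in B$ such that $(b_i^1,\dots,b_i^L)$ is $(\mathcal A,\delta)$-hard for every $i\in I$.

*Proof:* Suppose that 2) fails, and fix a nonempty finite $B_0\subseteq B$. Consider the finite game in which one player chooses $b\in B_0$, and the other chooses a pair $(i,A)$ with $A\in\mathcal A$ and $A\subseteq\{b'_i:b'\in B_0\}$. The second player wins if $b_i\in A$.

A mixed strategy of the first player with rational weights is a list of elements of $B_0$. Since 2) fails, some pair wins against it with probability at least $1-\delta$. By continuity, the same holds for arbitrary weights. The minimax theorem therefore gives a law $\mu$ on pairs such that

$$\mu\{(i,A):b_i\in A\}\ge1-\delta\qquad\text{for all } b\in B_0. \tag{3}$$

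For each $i$ of positive probability, let $\mu_i$ be the conditional law of $A$ given $i$, and put

$$T_i:=\{\theta:\mu_i\{A:\theta\in A\}\ge1-\delta\}.$$

For the other indices put $T_i=\emptyset$. If $\nu$ is a probability on $T_i$, the $\mu_i$-average of $\nu(A)$ is at least $1-\delta$. Thus $T_i$ is an $(\mathcal A,\delta)$-set. The left side of (3) is a convex combination of the numbers $\mu_i\{A:b_i\in A\}$. Hence every $b\in B_0$ has $b_i\in T_i$ for some $i$.

Now let $Z(B_0)$ be the set of maps $\iota:B\to I$ for which $\{b_i:b\in B_0,\ \iota(b)=i\}$ is an $(\mathcal A,\delta)$-set for every $i$. We have just shown that $Z(B_0)$ is nonempty. It is closed in the compact space $I^B$, and it shrinks as $B_0$ grows. Some $\iota$ therefore belongs to all these sets, and $S_i:=\{b_i:\iota(b)=i\}$ satisfies 1). □

In a finite or infinite product $[L_1]\times[L_2]\times\cdots$, a *$k$-line* is a set of $L_k$ points that agree outside the $k$th coordinate. We list its points in the order of that coordinate.

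*Lemma 4:* Let $\lambda$ be the uniform product probability on $\Omega=\prod_{k\ge1}[L_k]$, and let $\delta>0$. Suppose that $E$ is $\lambda$-measurable and that, for infinitely many $k$, it contains at most a fraction $1-\delta$ of every $k$-line. Then $\lambda(E)=0$.

*Proof:* A cylinder $U$ is a union of $k$-lines for all large $k$. Fubini's theorem gives $\lambda(E\cap U)\le(1-\delta)\lambda(U)$. This extends to open sets, which are countable disjoint unions of cylinders. Taking the infimum over open $U\supseteq E$ yields $\lambda(E)\le(1-\delta)\lambda(E)$. □

*Proof of Theorem 1:* Call a subset of $\Theta$ *small* if it has a countable decomposition as in a). Subsets and countable unions of small sets are small. Assume that $\Theta$ is not small.

Let the sequence $n(1),n(2),\dots$ take every positive integer value infinitely often. Call a list *$k$-hard* if it is $(\mathcal A_{n(k)},\delta_{n(k)})$-hard. Write $\mathcal N=\mathbb N^{\mathbb N}$. Being analytic, the set of $k$-hard lists of length $L$ is the projection of a closed set $H_{k,L}\subseteq\Theta^L\times\mathcal N$.

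Give $\Theta$ and $\mathcal N$ complete compatible metrics bounded by one, and give $Y_m:=\Theta\times\mathcal N^m$ the maximum metric. An element $y\in Y_m$ consists of a *point* $\theta(y)$ and *labels* $w_1(y),\dots,w_m(y)$. The labels will record witnesses of hardness.

For finite $I$, call a set of arrays $B\subseteq Y_m^I$ *large* if, for every small $S$, it contains an array all of whose points lie outside $S$. Large sets are nonempty. If a countable union is large, then so is one of its members.

*Step 1: Finite approximations.* We construct integers $L_m$ and large sets $B_m\subseteq Y_m^{I_m}$, where $I_m=[L_1]\times\dots\times[L_m]$, with three properties.

i) For $y\in B_m$, $k\le m$, and every $k$-line $(i_1,\dots,i_{L_k})$ of $I_m$,

$$\big(\theta(y_{i_1}),\dots,\theta(y_{i_{L_k}}),\,w_k(y_{i_1})\big)\in H_{k,L_k}.$$

ii) For $y\in B_{m+1}$ and $l\in[L_{m+1}]$, the slice $(y_{(i,l)})_{i\in I_m}$ belongs to $B_m$ once its last labels are deleted.

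iii) For each $i\in I_m$, the set $\{y_i:y\in B_m\}$ has diameter at most $2^{-m}$.

Start with a singleton $I_0$ and $B_0=\Theta$, which is large by assumption. Given $B_m$, let $D_L$ be the set of all arrays in $Y_{m+1}^{I_m\times[L]}$ that satisfy i) and ii) with $L_{m+1}=L$. We claim that some $D_L$ is large.

Otherwise there is a single small set $S$ that contains a point of every array in every $D_L$. Let $B\subseteq\Theta^{I_m}$ consist of the arrays of points of those members of $B_m$ that avoid $S$. Apply Lemma 3 to $B$, with the pair $(\mathcal A_{n(m+1)},\delta_{n(m+1)})$. Its first alternative is impossible, because the small set $S\cup\bigcup_iS_i$ would then contain a point of every array in $B_m$.

The second alternative gives $y^1,\dots,y^L\in B_m$, all avoiding $S$, such that $(\theta(y^1_i),\dots,\theta(y^L_i))$ is $(m+1)$-hard for each $i$. Choose a witness $w^i\in\mathcal N$ for each of these lists, and define $y_{(i,l)}:=(y_i^l,w^i)$. Property ii) holds by construction. Property i) holds for $k=m+1$ by the choice of witnesses, and for $k\le m$ because each $k$-line lies within one slice. Thus $y\in D_L$ avoids $S$, a contradiction.

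Choose $L_{m+1}$ so that $D_{L_{m+1}}$ is large. By separability, this set is a countable union of sets satisfying iii). Let $B_{m+1}$ be a large one among them.

*Step 2: Passage to the limit.* Let $\Omega=\prod_k[L_k]$, and pick $y^m\in B_m$ for each $m$. Write $\omega|m$ for the first $m$ coordinates of $\omega\in\Omega$.

If $m'\ge m$, repeated use of ii) shows that the $Y_m$-part of $y^{m'}_{\omega|m'}$ lies in $\{y_{\omega|m}:y\in B_m\}$. By iii), it is within $2^{-m}$ of $y^m_{\omega|m}$. Hence the point and each label of $y^m_{\omega|m}$ converge, uniformly in $\omega$. The limit of the points defines a continuous map $\pi:\Omega\to\Theta$.

A $k$-line of $\Omega$ restricts to a $k$-line of $I_m$ for every $m\ge k$. Since $H_{k,L_k}$ is closed, property i) passes to the limit. Therefore $\pi$ maps every $k$-line to a $k$-hard list.

*Step 3: The probability.* Let $Q$ be the image of $\lambda$ under $\pi$, and let $S$ be a $Q$-measurable $\mathcal A_n$-set. The entries of any finite list that fall in $S$ form a member of $\mathcal A_n$. So whenever $n(k)=n$, the set $\pi^{-1}(S)$ contains less than a fraction $1-\delta_n$ of each $k$-line. Lemma 4 gives $Q(S)=0$. □

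When the obstructions have bounded size, the parameter $\delta$ can be eliminated. Given a relation $E\subseteq\Theta^k$, call $S$ *$E$-free* if $S^k\cap E=\emptyset$.

*Corollary 1:* Let $E_n\subseteq\Theta^{k_n}$ be analytic. Suppose that every Borel probability gives positive mass to a measurable set that is $E_n$-free for some $n$. Then $\Theta$ is a countable union of sets, each of which is $E_n$-free for some $n$.

*Proof:* Apply Theorem 1 to the families $\mathcal A_n$ of finite $E_n$-free sets, with $\delta_n=1/(k_n+1)$. The hypothesis excludes b). Under the uniform law on the distinct entries of a tuple in $E_n$, every $E_n$-free set has mass at most $1-1/k_n<1-\delta_n$. Hence every $(\mathcal A_n,\delta_n)$-set is $E_n$-free. □

In particular, *an analytic graph of uncountable chromatic number carries a Borel probability under which every measurable independent set is null.* The chromatic number here is the ordinary one, with arbitrary colorings. For analytic graphs it is much less well understood than its Borel counterpart; see [1].

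## III. Concept Classes

Two standard tools are needed, and we include their short proofs. The first is the no-free-lunch bound.

*Lemma 5:* If $R_t(a,c)\le\epsilon<1/2$ for all concepts $c\in S$, then $S$ has VC-dimension at most $t/(1-2\epsilon)$.

*Proof:* Let $P$ be uniform on $d$ shattered points, and draw the target uniformly from $2^d$ concepts that shatter them. With probability at least $1-t/d$, the point $x_{t+1}$ is absent from the sample. Its label is then a fair coin independent of the data, so any prediction has expected error $1/2$. Thus $\epsilon\ge(1-t/d)/2$. □

The second tool combines countably many algorithms $a^1,a^2,\dots$ by exponential weights [7], [13].

*Algorithm 1:* Fix numbers $\eta_m>0$. At time $t=1$ return zero. At time $t\ge2$, put $m=\lfloor t/2\rfloor$ and $\eta=\eta_m$, and proceed as follows.

1. Run each $a^j$ on the first $m$ examples, obtaining $h^j$.
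2. Put $\ell_s^j=|h^j(x_{m+s})-g(x_{m+s})|$ for $s\le m$, and $p_s^j=2^{-j}\exp(-\eta\sum_{u<s}\ell_u^j)$ for $s\le m+1$.
3. Put $W_s=\sum_jp_s^j$ and $f_s=\sum_jp_s^jh^j/W_s$. Return $(f_1+\dots+f_m)/m$. □

*Lemma 6:* For all $g$, $j$, and $t\ge2$, the resulting algorithm $a^*$ satisfies

$$R_t(a^*,g)\le\frac{\eta_mR_m(a^j,g)+j/m}{1-e^{-\eta_m}}. \tag{4}$$

*Proof:* Write $\beta=1-e^{-\eta}$ and $\ell_s=|f_s(x_{m+s})-g(x_{m+s})|$. Convexity and the bound $e^{-\eta z}\le1-\beta z$ on $[0,1]$ give $W_{s+1}\le W_se^{-\beta\ell_s}$. Since $W_1=1$ and $W_{m+1}\ge p^j_{m+1}$,

$$\beta\sum_{s\le m}\ell_s\le\eta\sum_{s\le m}\ell^j_s+j\ln2.$$

Take expectations under a finitely supported $P$, and divide by $m\beta$. Both $f_s$ and $h^j$ are independent of $x_{m+s}$. By convexity, the error of the average of the $f_s$ is at most the average of their errors. □

*Theorem 2:* Let $C$ be a Borel concept class that is not a countable union of classes of finite VC-dimension. Then there is a prior $Q$ under which every measurable subclass of finite VC-dimension is null, and

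$$\int^*R_t(a,c)\,Q(dc)\ge\frac12\qquad\text{for all } a \text{ and all } t. \tag{5}$$

Consequently, a Borel concept class that is d.f. learnable w.p.i. under every prior is a countable union of classes of finite VC-dimension, and one algorithm has risk $O(1/t)$ at each of its members.

*Proof:* Let $E_d$ be the set of $2^d$-tuples of concepts that realize all labelings of some $d$ points. It is the projection of a Borel set, hence analytic. The $E_d$-free sets are the subclasses of VC-dimension less than $d$. Corollary 1 therefore supplies $Q$.

If (5) failed, there would be a Borel majorant $u$ of $R_t(a,\cdot)$ with $\int u\,dQ<\epsilon$ for some $\epsilon<1/2$. The set $\{u\le\epsilon\}$ would have positive probability. By Lemma 5 it would also have finite VC-dimension, a contradiction.

Finally, suppose that $C=\bigcup_jC_j$, where $C_j$ has dimension $d_j<\infty$. Combine the algorithms of Lemma 2 by Algorithm 1, with $\eta_m=1$. Since $m\ge t/3$, (4) gives

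$$R_t(a^*,c)\le5(2d_j+j)/t\qquad\text{for } c\in C_j. \tag{6}$$

This bound is trivial for $t=1$. □

The constant in (5) is optimal, because the hypothesis $h\equiv1/2$ attains it.

Corollary 1 also preserves the value of the dimension. If every prior gives positive mass to a measurable subclass of VC-dimension at most $d$, then countably many subclasses of dimension at most $d$ cover $C$. The same holds for the Littlestone dimension and, for function classes, the Pollard dimension. In each case, dimension greater than $d$ is witnessed by $2^{d+1}$ functions standing in an analytic relation.

Under a mild separability condition, the implication in Theorem 2 becomes an equivalence. Call $C$ *countably determined* if there is a countable $X_0\subseteq X$ with this property: for all $c_1,\dots,c_k\in C$ and $x\in X$, some $x_0\in X_0$ has $c_i(x_0)=c_i(x)$ for every $i$. This holds if $X$ is countable. It also holds if $X=\mathbb R^n$ and each concept is constant on some box $\prod_i[x_i,x_i+r)$ at every $x$.

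*Corollary 2:* For a countably determined Borel concept class $C$, the following are equivalent.

1. For every prior, some algorithm satisfies (2).
2. $C$ is a countable union of classes of finite VC-dimension.
3. Some algorithm satisfies (2) for every prior.

*Proof:* Theorem 2 gives 1) ⇒ 2), and 3) ⇒ 1) is immediate. Assume 2), with pieces $C_j$. Let $\bar C_j$ consist of the concepts that agree with some member of $C_j$ on each finite subset of $X_0$. This is a Borel set containing $C_j$.

If $2^d$ members of $\bar C_j$ shatter $d$ points, they also shatter $d$ points of $X_0$, and those points are shattered by $C_j$. Thus $\bar C_j$ has the same dimension as $C_j$. Apply (6) to the Borel sets $\bar C_j$, and use bounded convergence. □

In this special case the pieces may be taken closed for pointwise convergence on $X_0$, which is the setting of Solecki's covering theorem [19]. Example 1 shows that in general they cannot even be taken Borel.

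## IV. Function Classes and Rates of Convergence

For real-valued functions observed without noise, the Pollard and fat-shattering dimensions do not characterize learnability; see [3]. We therefore apply Theorem 1 directly to risk bounds.

*Definition 5 (Admitting a Bound):* Let $\psi:\{1,2,\dots\}\to[0,\infty)$. A set $S\subseteq F$ *admits* $\psi$ if some algorithm satisfies $R_t(a,g)\le\psi(t)$ for all $g\in S$ and all $t$. The family of finite sets that admit $\psi$ is denoted by $\mathcal A_\psi$. □

The first assertion below is a version of the compactness principle of Asilis *et al.* [2].

*Lemma 7:* A set admits $\psi$ if and only if it is an $\mathcal A_\psi$-set. If $F$ is a Borel class, then $\mathcal A_\psi$ is a coanalytic family.

*Proof:* The algorithms form a product of copies of $[0,1]$, with one coordinate for each labeled sample and test point. This space is compact. For finitely supported $P$, the map $a\mapsto e_t(a,g,P)$ is continuous. Thus $S$ admits $\psi$ if and only if every finite system of inequalities $e_t(a,g,P)\le\psi(t)$, with $g\in S$, has a solution. This proves the first assertion.

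It also shows that $\{g_1,\dots,g_k\}\notin\mathcal A_\psi$ exactly when there are finitely many triples $(t_j,i_j,P_j)$ such that

$$\Phi:=\min_a\max_j\,[\,e_{t_j}(a,g_{i_j},P_j)-\psi(t_j)\,]>0.$$

Fix the integers $t_j$ and $i_j$, and describe the $P_j$ by weights on a common list $z_1,\dots,z_N\in X$. Only finitely many coordinates of $a$ enter $\Phi$. Which of them coincide is determined by the pattern of equalities among the $z_u$ and among the numbers $g_i(z_u)$.

There are finitely many patterns, and each defines a Borel set. For a fixed pattern, $\Phi$ is the minimum over a fixed finite-dimensional cube of a function that is jointly continuous in the cube variable, the weights, and the numbers $g_i(z_u)$. Hence $\Phi$ is Borel in the $g_i$, the $z_u$, and the weights. Projecting $\{\Phi>0\}$ onto $F^k$, and taking the union over the integer parameters, gives an analytic set. □

*Lemma 8:* An $(\mathcal A_\psi,\delta)$-set admits $\psi+\delta$. If $\delta\le1/4$, it also admits $4\psi$.

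*Proof:* By Lemma 7 we may assume that the set $S$ is finite. The minimax theorem provides $A_1,\dots,A_r\in\mathcal A_\psi$ and a probability vector $(\mu_j)$ such that

$$\sum_{j:\,g\in A_j}\mu_j\ge1-\delta\qquad\text{for all } g\in S.$$

Let $a^j$ attain $\psi$ on $A_j$, and let $h^j$ be its hypothesis. The algorithm that returns $\sum_j\mu_jh^j$ has risk at most $\psi+\delta$ on $S$.

For the second claim, let $h(x)$ be a median of the numbers $h^j(x)$ under the weights $\mu_j$. The indices with $|h^j(x)-g(x)|\ge|h(x)-g(x)|$ have total weight at least $1/2$. Those among them with $g\in A_j$ have weight at least $1/4$. Therefore

$$|h(x)-g(x)|\le4\sum_{j:\,g\in A_j}\mu_j\,|h^j(x)-g(x)|.$$

Taking expectations completes the proof. □

Define

$$v(F):=\sup_Q\ \inf_{t,\,a}\int^*R_t(a,g)\,Q(dg).$$

This is the accuracy available under every prior to a learner who knows the prior and chooses the sample size accordingly.

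*Theorem 3:* For every Borel class $F$, there is an algorithm $a^*$ such that

$$\limsup_{t\to\infty}R_t(a^*,g)\le v(F)\qquad\text{for every } g\in F.$$

In particular, if $F$ is d.f. learnable w.p.i. under every prior, then it is nonuniformly learnable.

*Proof:* Write $v=v(F)$ and fix $0<\epsilon<1$. Let $\psi_n(t)=1$ for $t<n$, and $\psi_n(t)=v+\epsilon$ for $t\ge n$.

For each prior $Q$, there are $n$, $a$, and a Borel majorant $u$ of $R_n(a,\cdot)$ with $\int u\,dQ<v+\epsilon$. The set $\{u\le v+\epsilon\}$ has positive probability. It admits $\psi_n$, since examples after the $n$th can be ignored. Thus alternative b) of Theorem 1 fails for the families $\mathcal A_{\psi_n}$.

Take $\delta_n=\epsilon$ in that theorem. By Lemma 8, $F$ is covered by countably many sets, each of which admits $\psi_n+\epsilon$ for some $n$. Collect the corresponding algorithms for $\epsilon=1/2,1/3,\dots$ into one sequence $(a^j)$. Then

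$$\inf_j\ \limsup_{t\to\infty}R_t(a^j,g)\le v\qquad\text{for every } g\in F.$$

Now use Algorithm 1 with $\eta_m=m^{-1/2}$. For fixed $j$, the coefficient of $R_m(a^j,g)$ in (4) tends to one, and the remaining term tends to zero. □

*Theorem 4:* Let $F$ be a Borel class, and let $\phi(t)>0$ be such that $t\phi(t)$ is nondecreasing. Suppose that for every prior $Q$ there are an algorithm $a$, a constant $M$, and a $Q$-measurable set of positive probability on which $R_t(a,g)\le M\phi(t)$ for all $t$. Then there is an algorithm $a^*$ such that

$$\sup_t R_t(a^*,g)/\phi(t)<\infty\qquad\text{for every } g\in F.$$

*Proof:* Apply Theorem 1 to the families $\mathcal A_{n\phi}$, with $\delta_n=1/4$. The hypothesis excludes b). By Lemma 8, $F=\bigcup_jS_j$, where $S_j$ admits $4n_j\phi$ for some integer $n_j$.

Combine the corresponding algorithms, with $\eta_m=1$. The assumption on $\phi$ gives $1/m\le\phi(m)/\phi(1)$ and $\phi(m)\le3\phi(t)$. Hence (4) yields

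$$R_t(a^*,g)\le5\left(4n_j+\frac{j}{\phi(1)}\right)\phi(t)$$

for $g\in S_j$ and $t\ge2$. □

## V. The Role of Measurability

The three examples in this section share one construction. Given a graph on $\Theta$, let $X$ be the set of its nonempty finite cliques, and define

$$c_\theta:=\{x\in X:\theta\in x\},\qquad\theta\in\Theta.$$

A Borel graph on a Polish space gives a Borel concept class.

A set $S\subseteq\Theta$ has finite VC-dimension if and only if its cliques have bounded size. Indeed, index a clique of size $2^d$ by $\{0,1\}^d$. The $d$ subcliques on which a given coordinate equals one are then shattered. Conversely, if $S$ shatters $d$ points of $X$, each of those points is a clique containing at least $2^{d-1}$ members of $S$.

The first example adapts the graph $\mathbb G_0$ of [11], whose measurable colorings were studied by B. Miller [17].

*Example 1:* We construct a Borel class for which each prior has a Borel algorithm satisfying (2), although no Borel algorithm learns nonuniformly.

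Let $\Theta=\prod_{n\ge1}[n]$ and $I_N=[1]\times\dots\times[N]$. Choose $s_n\in I_{n-1}$ so that every element of $\bigcup_NI_N$ is an initial segment of infinitely many $s_n$. A *block of level $n$* is an $n$-line whose members begin with $s_n$. Join two points if they lie in a common block.

Define blocks in $I_N$ in the same way. Their point–block incidence graph is a tree. This follows by induction, since $I_N$ consists of $N$ copies of $I_{N-1}$ and its only block of level $N$ takes one point from each copy. The incidence graph on $\Theta$ is therefore a forest, and every clique lies in a block.

Fix a prior $Q$. Let $q_n$ be the infimum of $Q(D)$ over the Borel sets $D$ that omit at most one point of each block of level $n$. Root the tree on $I_N$ at a point. For $n\le N$, the set of $\theta$ such that $\theta|N$ is a child of a block of level $n$ is one such $D$. These $N$ sets are disjoint, so $\sum_{n\le N}q_n\le1$.

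We may thus choose such sets $D_n$ with $\sum_nQ(D_n)<\infty$. Put $A_t=\Theta\setminus\bigcup_{n>t}D_n$. Then $Q(A_t)\to1$, and every clique meets $A_t$ in at most $t$ points.

At time $t$, take the first positive example $x_j$. Return $c_\theta$ for the lexicographically first $\theta\in x_j\cap A_t$ that is consistent with the data. If there is no positive example, or no such $\theta$, return the empty concept. This algorithm is Borel.

For a target in $A_t$, the output is consistent with the data. It is either empty or one of at most $t$ concepts determined by a single example. By a union bound, its error exceeds $\epsilon$ with probability at most $(1+t^2)(1-\epsilon)^{t-1}$, for every $P$. Hence (2) holds.

Suppose now that a Borel algorithm learned nonuniformly. The sets $\{\theta:R_t(a,c_\theta)\le1/4\}$ would cover $\Theta$. They are coanalytic by Lemma 1, so they have the Baire property [10, Th. 21.6]. One of them, say $S$, is then comeager in the cylinder determined by some string $s$.

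Whenever $s_n$ extends $s$, comeager many tails $z$ satisfy $(s_n,l,z)\in S$ for all $l\in[n]$. Thus $S$ contains arbitrarily large cliques, contrary to Lemma 5. The same argument shows that the decomposition guaranteed by Theorem 2 cannot consist of Borel sets. □

*Example 2:* The converse of Theorem 2 fails without a condition such as that of Corollary 2. On the same space $\Theta$, join two points if they differ in finitely many coordinates. The components are countable. Enumerating each of them splits $\Theta$ into countably many independent sets, and each of these has finite VC-dimension.

On the other hand, every line is a clique. By Lemma 4, every measurable subclass of finite VC-dimension is null under the uniform prior. As in the proof of Theorem 2, this prior satisfies (5). □

*Example 3:* The Borel assumption cannot be dropped. Let $\Theta\subseteq[0,1]$ be an uncountable set that is null for every nonatomic Borel probability. Such sets exist in ZFC [16]. Take the complete graph on $\Theta$.

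Every probability on the relative Borel sets of $\Theta$ is carried by a countable set. Lemma 6, applied to constant algorithms, shows that the class is learnable under every prior. However, the subclasses of finite VC-dimension are finite, so countably many of them cannot cover the class. □

## VI. Concluding Remarks

A particular prior can make an otherwise unlearnable class learnable, as shown in [6]. Our results show that, for Borel classes in the distribution-free setting, this cannot happen for all priors. If every prior permits learning, then learning is possible with no prior, and only the constants in the rate need depend on the target. For concept classes, this places the class among those to which structural risk minimization applies.

Two questions remain open. First, Example 1 excludes Borel pieces in Theorem 2, but we do not know whether universally measurable pieces can always be found. A positive answer would extend Corollary 2 to all Borel concept classes. Second, Theorems 3 and 4 use averages and medians, which may leave $F$. We do not know whether they hold when every hypothesis is required to lie in $F$.
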